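# AN ELEMENTARY PROOF OF EXACT CONVERGENCE OF MONTE CARLO APPROXIMATIONS OF SHARP AND POLYHEDRAL CONVEX STOCHASTIC PROGRAMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shapiro and Homem-de-Mello proved that Monte Carlo approximations of a convex stochastic program with real valued integrands give exact optimal solutions, with probability one for large samples, in two cases. In the first, the true problem has a sharp minimizer. In the second, there are finitely many scenarios, the integrands are piecewise linear, the feasible set is polyhedral, and the optimal set is nonempty and bounded. The probability of failure decays exponentially, provided in the first case that the subgradients at the minimizer are uniformly bounded. We give short, self-contained proofs of these theorems under the original assumptions. In both cases exactness follows from the positivity of finitely many scalar sample means. No uniform law of large numbers, large deviations principle, polyhedral subdivision or error bound is used. In the sharp case the argument also improves the original exponent to the best possible one.

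**Key words.** Stochastic programming, sample average approximation, sharp minimum, active set, exponential convergence

**AMS subject classifications.** 90C15, 90C25

## 1. Introduction.

The subject of this paper is the stochastic program

$$\min_{x\in\Theta}\ \{f(x):=\mathbb E\,h(x,\omega)\}, \tag{1.1}$$

where $(\Omega,\mathcal F,P)$ is a probability space, $\Theta\subset\mathbb R^m$ and $h:\mathbb R^m\times\Omega\to\mathbb R$. An i.i.d. sample $\omega^1,\omega^2,\dots$ with law $P$ gives rise to the programs

$$\min_{x\in\Theta}\ \Big\{\hat f_N(x):=\frac1N\sum_{j=1}^N h(x,\omega^j)\Big\}. \tag{1.2}$$

We call (1.1) the true problem and (1.2) the approximating problem, and write $A$ and $A_N$ for their sets of optimal solutions.

Usually one can only expect $A_N$ to come close to $A$. Shapiro and Homem-de-Mello [8] found two convex settings in which, with probability one (w.p.1) for all large $N$, the set $A_N$ is a nonempty face of $A$. In the *sharp* case, $f$ grows at least linearly on $\Theta$ away from a single minimizer. In the *polyhedral* case, $\Omega$ is finite, the integrands are piecewise linear, $\Theta$ is a polyhedron, and $A$ is nonempty and bounded. They also proved that the probability of failure is exponentially small, assuming in the sharp case a uniform bound on the subgradients at the minimizer.

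For the sharp case, the proofs in [8] rest on uniform convergence of directional derivatives and on Cramér's theorem in a Banach space. For the polyhedral case, they remove the constraints by an exact penalty and subdivide the space into polyhedra on which all integrands are affine. They then study either the subdifferentials on the faces of this subdivision or the function values at its vertices. A reduction to finitely many directions, for polyhedral problems with a unique solution, appears in [9]. A textbook account is given in [7, Section 5.3.3].

The shortest other route known to us treats $\hat f_N$ as a perturbation of $f$ with a small Lipschitz constant. This idea goes back to the perturbation theory of linear programs [5]. Tian and Royset [10, Section 5.3] recently used it to obtain the eventual inclusion $A_N\subset A$ for broad classes of problems, convex or not. It requires $f$ to grow linearly with the distance from $A$. In the polyhedral case such growth is a theorem in its own right, usually derived from Hoffman's error bound [3] (see also [1]). The proof below does not need it.

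An example shows the idea. Let $\Theta=\mathbb R$ and $h(x,Y)=|Y-x|$, where $Y$ is uniform on $\{-1,0,1\}$, so that $A=\{0\}$. Whatever the sample, $\hat f_N$ looks the same, up to an additive constant, near any two points of $(0,1)$. Hence either all of these points are minimizers or none is. The single inequality $\hat f_N(1/2)>\hat f_N(0)$ therefore rules out the whole interval. Together with $\hat f_N(-1/2)>\hat f_N(0)$ and convexity, it gives $A_N=\{0\}$. Each of the two inequalities says that a random variable with positive expectation has a positive sample mean.

We argue in the same way in general. We sort nonoptimal points into finitely many classes and rule out each class by one sample mean. In the polyhedral case, a class consists of the points with the same active pieces and constraints, and *any* member can represent it. In the sharp case, a class consists of the points lying in nearly the same direction from the minimizer.

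The ingredients have precedents. The closest is [8, Lemma 2.4], where both the finiteness of the family of subdifferentials and a finite comparison of function values appear. The simplification here is to compare arbitrary representatives of active sets with one optimal point, which makes the geometric constructions of that lemma unnecessary. The union bound over differences of function values is the standard argument for finite feasible sets [4]. Covering by finitely many one-sided estimates is Wald's device [11], and the tail bound we use is due to Hoeffding [2].

Section 2 constructs the classes and proves the almost sure statements. Section 3 derives the exponential rates, Section 4 gives two examples, and Section 5 concludes. The four theorems carry the same numbers as their counterparts in [8].

## 2. Almost sure convergence.

Throughout, $\|\cdot\|$ is an arbitrary norm on $\mathbb R^m$. By a *test* we mean an integrable random variable $X$ on $\Omega$ with $\mathbb EX>0$. Given tests $X_1,\dots,X_r$, where $r=0$ is allowed, consider the event

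$$\mathcal T_N:=\Big\{\sum_{j=1}^N X_i(\omega^j)>0\ \text{ for all } i=1,\dots,r\Big\}.$$

The strong law of large numbers, applied $r$ times, shows that

$$\text{w.p.1 the event }\mathcal T_N\text{ occurs for all sufficiently large }N. \tag{2.1}$$

It is therefore enough to find tests for which $\mathcal T_N$ implies the desired conclusion. We start with the sharp case.

**Assumption (A).** There are $\bar x\in\Theta$ and $c>0$ such that

$$f(x)\ge f(\bar x)+c\|x-\bar x\|\qquad\text{for all }x\in\Theta. \tag{2.2}$$

Under this assumption $A=\{\bar x\}$. Let $\mathcal E_N$ be the event that $A_N=\{\bar x\}$.

**Theorem 2.1.** *Assume that* (i) *$h(\cdot,\omega)$ is convex for each $\omega$,* (ii) *$h(x,\cdot)$ is integrable for each $x\in\mathbb R^m$,* (iii) *$\Theta$ is closed and convex, and* (iv) *assumption (A) holds. Then w.p.1 the event $\mathcal E_N$ occurs for all sufficiently large $N$.*

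The tests are built from directional derivatives. For a real valued convex function $h(\cdot,\omega)$, the quotient $[h(\bar x+td,\omega)-h(\bar x,\omega)]/t$ decreases, as $t\downarrow0$, to a finite limit $\eta(d,\omega)$. This limit is convex and positively homogeneous in $d$, hence subadditive and continuous [6, Theorems 23.1 and 23.4]. Put

$$L(\omega):=\max_{\|d\|=1}|\eta(d,\omega)|.$$

The function $L$ is measurable, being a supremum over a countable dense set of directions. It is also integrable. Indeed, let $v_1,\dots,v_n$ be the vertices of a cube containing the unit ball. Convexity and the inequality $-\eta(d,\omega)\le\eta(-d,\omega)$ give

$$L(\omega)\le\max_k\eta(v_k,\omega)\le\max_k|h(\bar x+v_k,\omega)-h(\bar x,\omega)|.$$

**Proposition 2.2.** *Under the assumptions of Theorem 2.1, let $\varepsilon>0$ satisfy $\varepsilon\,\mathbb EL<c$. Then there are unit vectors $d_1,\dots,d_r$ such that the variables*

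$$X_i(\omega):=\eta(d_i,\omega)-\varepsilon L(\omega)$$

*are tests with $\mathbb EX_i\ge c-\varepsilon\,\mathbb EL$, and $\mathcal T_N\subset\mathcal E_N$ for every $N$.*

**Proof.** Let $D$ be the set of vectors $(x-\bar x)/\|x-\bar x\|$ with $x\in\Theta\setminus\{\bar x\}$. If $d\in D$, then $\bar x+td\in\Theta$ for small $t>0$. So (2.2) and monotone convergence give

$$\mathbb E\,\eta(d,\omega)\ge c,\qquad d\in D. \tag{2.3}$$

Since $D$ is bounded, we can choose $d_1,\dots,d_r\in D$ so that every $d\in D$ is within $\varepsilon$ of one of them. The bound on $\mathbb EX_i$ follows from (2.3).

Write any $x\in\Theta\setminus\{\bar x\}$ as $\bar x+td$ with $t>0$ and $d\in D$, and take $i$ with $\|d_i-d\|\le\varepsilon$. For every $\omega$,

$$\frac{h(x,\omega)-h(\bar x,\omega)}{t}\ \ge\ \eta(d,\omega)\ \ge\ \eta(d_i,\omega)-\eta(d_i-d,\omega)\ \ge\ X_i(\omega).$$

Summing over the sample shows that $\hat f_N(x)>\hat f_N(\bar x)$ on $\mathcal T_N$. ∎

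**Proof of Theorem 2.1.** Combine Proposition 2.2 with (2.1). ∎

We turn to the polyhedral case, in which $A$ may contain many points. Let $\mathcal M_N$ be the event that $A_N$ is a nonempty face of $A$, possibly $A$ itself.

**Theorem 2.3.** *Assume that* (i) *$\Omega$ is finite,* (ii) *each $h(\cdot,\omega)$ is convex and piecewise linear, that is, a maximum of finitely many affine functions,* (iii) *$\Theta$ is a closed convex polyhedron, and* (iv) *$A$ is nonempty and bounded. Then $A$ is a compact convex polyhedron, and w.p.1 the event $\mathcal M_N$ occurs for all sufficiently large $N$.*

Scenarios of probability zero do not affect $f$ and are almost surely never drawn. We delete them, so that $\Omega=\{\omega_1,\dots,\omega_K\}$ with probabilities $p_k>0$. Fix any $\bar x\in A$. The next lemma supplies the tests.

**Lemma 2.4.** *Under the assumptions of Theorem 2.3, there are points $x_1,\dots,x_r\in\Theta\setminus A$, not depending on the sample, such that the tests*

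$$X_i(\omega):=h(x_i,\omega)-h(\bar x,\omega)$$

*satisfy $\mathcal T_N\subset\mathcal M_N$ for every $N$.*

**Proof.** Choose a closed cube $Q$ whose interior contains $A$, and put $\Theta_0:=\Theta\cap Q$. Using finite index sets, write

$$h(x,\omega_k)=\max_{s\in S_k}\,(a_{ks}^Tx+\alpha_{ks}),\qquad \Theta_0=\{x: g_l^Tx\le\gamma_l,\ l\in J\}.$$

For $x\in\Theta_0$, let $S_k(x)$ be the set of indices attaining the $k$th maximum, and let $J(x)$ be the set of constraints holding with equality. Call $(S_1(x),\dots,S_K(x),J(x))$ the *type* of $x$. There are finitely many types.

Inactive pieces and constraints remain inactive near $x$. Hence, for all sufficiently small $u$,

$$h(x+u,\omega_k)-h(x,\omega_k)=\max_{s\in S_k(x)}a_{ks}^Tu,$$

$$x+u\in\Theta_0\iff g_l^Tu\le0\ \text{ for all }l\in J(x).$$

The right-hand sides depend on $x$ only through its type. So, for any sample, the type of $x$ determines whether $x$ is a local minimizer of $\hat f_N$ on $\Theta_0$. By convexity, local minimizers are global. Thus

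$$\text{if one point minimizes }\hat f_N\text{ on }\Theta_0,\text{ so does every point of the same type.} \tag{2.4}$$

Choose $x_1,\dots,x_r\in\Theta_0\setminus A$, one of each type that occurs in $\Theta_0\setminus A$. The corresponding $X_i$ are tests, since $\mathbb EX_i=f(x_i)-f(\bar x)>0$. Suppose that $\mathcal T_N$ occurs. Then $\hat f_N(x_i)>\hat f_N(\bar x)$ for all $i$, so no $x_i$ minimizes $\hat f_N$ on $\Theta_0$. By (2.4), every minimizer of $\hat f_N$ on $\Theta_0$ belongs to $A$.

Such a minimizer exists because $\Theta_0$ is compact. It lies in the interior of $Q$, so it is a local, and hence global, minimizer on $\Theta$. Therefore $\emptyset\ne A_N\cap Q\subset A$. The convex set $A_N$ thus meets $Q$ but not its boundary, so it lies in $Q$. This gives $\emptyset\neq A_N\subset A$.

Finally, for $x,y\in A$ and $\lambda\in[0,1]$, the numbers

$$\lambda h(x,\omega_k)+(1-\lambda)h(y,\omega_k)-h(\lambda x+(1-\lambda)y,\omega_k)$$

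are nonnegative. Their sum with the positive weights $p_k$ is zero, because $f$ is constant on the convex set $A$. Hence they all vanish, and $\hat f_N$ is affine on $A$. The set $A_N$ of its minimizers over $A$ is therefore a face of $A$. ∎

**Proof of Theorem 2.3.** The function $f=\sum_kp_kh(\cdot,\omega_k)$ is a maximum of finitely many affine functions. So the bounded set $A=\{x\in\Theta:f(x)\le f(\bar x)\}$ is a compact convex polyhedron. The remaining assertion follows from Lemma 2.4 and (2.1). ∎

## 3. Exponential rate of convergence.

The same tests give the rates once (2.1) is replaced by a tail bound. Suppose that, for some $b>0$ and $\theta\in(0,1)$, all tests satisfy $|X_i|\le b$ almost surely and $\mathbb EX_i\ge\theta b$. Then, for every $N$,

$$P(\mathcal T_N^c)\le r\,(1-\theta^2)^{N/2}. \tag{3.1}$$

This is a case of [2, Theorem 1], and we include the proof. By scaling, take $b=1$. Put $z:=\sqrt{(1+\theta)/(1-\theta)}>1$. By convexity,

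$$z^{-y}\le\frac{1+y}{2z}+\frac{(1-y)z}{2},\qquad -1\le y\le1.$$

The right-hand side is affine and decreasing in $y$, and it equals $\sqrt{1-\theta^2}$ at $y=\theta$. Hence $\mathbb Ez^{-X_i}\le\sqrt{1-\theta^2}$. Markov's inequality and independence give

$$P\Big(\sum_{j=1}^NX_i(\omega^j)\le0\Big)\le\big(\mathbb Ez^{-X_i}\big)^N\le(1-\theta^2)^{N/2}.$$

Summing over $i$ proves (3.1).

Below we bound each failure event by including it in the measurable event $\mathcal T_N^c$, so the estimates hold even for outer probability. In the sharp case, the following condition from [8] makes the tests bounded.

**Assumption (B).** There is $\kappa>0$ such that $L(\omega)\le\kappa$ for almost every $\omega$.

**Theorem 3.1.** *Under the assumptions of Theorem 2.1 and assumption (B), there is $\beta>0$ such that*

$$\limsup_{N\to\infty}\frac1N\log P(\mathcal E_N^c)\le-\beta .$$

*More precisely, if $\Theta=\{\bar x\}$, then $\mathcal E_N$ always occurs. Otherwise $c\le\kappa$ and, with $\log0:=-\infty$,*

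$$\limsup_{N\to\infty}\frac1N\log P(\mathcal E_N^c)\ \le\ \frac12\log\Big(1-\frac{c^2}{\kappa^2}\Big)\ \le\ -\frac{c^2}{2\kappa^2}. \tag{3.2}$$

**Proof.** Let $\Theta\ne\{\bar x\}$. Then (2.3) gives $c\le\kappa$. For $0<\varepsilon<c/\kappa$, the tests of Proposition 2.2 satisfy $|X_i|\le(1+\varepsilon)\kappa$ almost surely and $\mathbb EX_i\ge c-\varepsilon\kappa$. By (3.1),

$$P(\mathcal E_N^c)\le r\,(1-\theta_\varepsilon^2)^{N/2},\qquad \theta_\varepsilon:=\frac{c-\varepsilon\kappa}{(1+\varepsilon)\kappa}\in(0,1),$$

where $r$ depends on $\varepsilon$ but not on $N$. Take logarithms, divide by $N$, let $N\to\infty$, and then let $\varepsilon\downarrow0$. This proves the first inequality in (3.2). The second follows from $\log(1-t)\le-t$. ∎

The last member of (3.2) is the estimate obtained in [8, (3.15)]. The polyhedral case needs no additional assumption.

**Theorem 3.2.** *Under the assumptions of Theorem 2.3, there are $r\ge0$ and $\beta>0$ such that $P(\mathcal M_N^c)\le re^{-\beta N}$ for every $N$. In particular,*

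$$\limsup_{N\to\infty}\frac1N\log P(\mathcal M_N^c)\le-\beta .$$

**Proof.** The finitely many tests of Lemma 2.4 are bounded, since $\Omega$ is finite, and they have positive means. So (3.1) applies with some $b>0$ and $\theta\in(0,1)$. Take $\beta:=-\frac12\log(1-\theta^2)$. ∎

## 4. Examples.

The first example shows that the exponent in (3.2) is attained. The second shows where boundedness of $A$ is needed.

### 4.1. The median problem.

Let $\Theta=\mathbb R$ and $h(x,Y)=|Y-x|$. Suppose that $Y$ takes finitely many values, is symmetric about zero, and has $P(Y=0)=\theta\in(0,1)$. At $\bar x=0$ we have $L\equiv1$ and $\mathbb E\,\eta(\pm1,Y)=\theta$. Thus (A) and (B) hold with $c=\theta$ and $\kappa=1$.

If $N$ is even and exactly half of the sample points are positive, then $\hat f_N$ is constant on an interval $[0,\delta]$ with $\delta>0$, so $\mathcal E_N$ fails. Since $P(Y>0)=(1-\theta)/2$, for even $N$ we get

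$$P(\mathcal E_N^c)\ \ge\ \binom N{N/2}\Big(\frac{1-\theta^2}{4}\Big)^{N/2}\ \ge\ \frac{(1-\theta^2)^{N/2}}{N+1}.$$

The first inequality in (3.2) is therefore an equality here. So for no value of $c/\kappa\in(0,1)$ can the exponent be improved in terms of $c$ and $\kappa$ alone.

For the uniform distribution on an odd number $n\ge3$ of equally spaced points, $\theta=1/n$. Theorem 3.1 then gives the exponent $\frac12\log[n^2/(n^2-1)]$, which was found in [8, Section 4.1] by a separate binomial calculation.

### 4.2. A problem with an unbounded optimal set.

Let $\Theta=\mathbb R$ and $h(x,\omega)=\omega x$, where $\omega=\pm1$ with equal probabilities. Then $A=\mathbb R$, while $A_N$ is empty for every odd $N$. Boundedness of $A$ thus cannot be dropped from Theorems 2.3 and 3.2.

It is needed only for the existence of solutions of (1.2). If $A$ is merely nonempty, the argument of Lemma 2.4 with $\Theta_0:=\Theta$ still gives $A_N\subset A$ on $\mathcal T_N$.

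## 5. Conclusions.

Under the assumptions of [8], exact solution by sampling is guaranteed by finitely many scalar tests. The tests come from a finite cover of the feasible directions in the sharp case, and from one point of each nonoptimal type in the polyhedral case. The ordinary strong law then gives the almost sure theorems, and Markov's inequality gives the exponential rates when the tests are bounded.

The number of tests can be very large and their means can be very small. As in [8], an exponential rate does not by itself imply that a small sample suffices.
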